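\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Prescribing the Forward and Backward Laws\\ of a Random Homeomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blumenthal and Corson proved in 1970 that every Feller transition kernel with full support on a closed connected manifold is generated by a random continuous map. We study when the map can be taken to be a homeomorphism, with no assumption that densities exist. The answer comes from prescribing the inverse map at the same time. In dimension at least two, let $P$ and $P^*$ be Feller Markov kernels, each containing an arbitrarily small non-atomic Feller component of full support. We prove that there is a random homeomorphism $f$ with $f(x)\sim P_x$ and $f^{-1}(y)\sim P^*_y$ for all $x,y$ if and only if $P_x(\{y\})=P^*_y(\{x\})$ for all $x,y$. In particular, every non-atomic Feller Markov kernel with full support is generated by a random homeomorphism, and the law of the inverse can be any other kernel of this kind. The results also hold for noise confined to balls around a given homeomorphism. For an arbitrary Feller Markov kernel, we determine the threshold amount of added noise that makes it representable. Examples show that the hypotheses on the dimension and on the noise cannot be dropped. The proof combines the approximation of measurable maps by flows that contract and steer small cells with a local rounding procedure for fractional matchings.
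\end{abstract}

\section{Introduction}
\label{sec:intro}

A dynamical system subject to noise has two standard descriptions. A \emph{Markov chain} specifies the law $P_x$ of the next state given the present state $x$. A \emph{random dynamical system} draws a map $f$ at each step and applies it to all states at once. The second description determines the first, and it is needed to discuss attractors, synchronization or evolution backward in time. The passage from the first to the second is the representation problem of \citet[Section~1.1]{kifer}. Representations by measurable and by continuous maps exist in great generality. Invertibility is harder to obtain, because it ties together the images of distant points, about whose joint law the chain says nothing. This leads to the question: \textit{which Markov chains on a manifold are generated by random homeomorphisms?}

\textbf{Problem formulation.}
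Let $M$ be a closed connected manifold. A \emph{random homeomorphism} is a Borel random element $f$ of $\operatorname{Homeo}(M)$, with the uniform topology. Its \emph{forward law} and \emph{backward law} are the kernels
\[
P_x(A)=\Prob\big(f(x)\in A\big),\qquad P^*_y(A)=\Prob\big(f^{-1}(y)\in A\big).
\]
A kernel is \emph{representable} if it is the forward law of a random homeomorphism. Equality is required exactly and at every point. Both laws are necessarily Feller, that is, weakly continuous in the base point. Since $f(x)=y$ and $f^{-1}(y)=x$ are the same event, they also satisfy
\begin{equation}
\label{eq:atoms}
P_x(\{y\})=P^*_y(\{x\})\qquad\text{for all }x,y\in M.
\end{equation}
We show that in dimension at least two, and in the presence of any amount of diffuse noise, there is no other constraint.

\paragraph{Contributions.} We prove three groups of results.

\noindent\textbf{(1) A characterization of forward and backward laws.}
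Theorem~\ref{thm:main} shows that \eqref{eq:atoms} is necessary and sufficient for two noisy Feller kernels to be the forward and backward laws of one random homeomorphism. On a finite set, \eqref{eq:atoms} says that $P$ is doubly stochastic, so this is a topological counterpart of the Birkhoff--von Neumann theorem.

\noindent\textbf{(2) Representation of a single chain.}
Corollary~\ref{cor:nonatomic} strengthens the Blumenthal--Corson theorem on manifolds from continuous maps to homeomorphisms, for all non-atomic kernels. It also covers small random perturbations of a homeomorphism. Theorem~\ref{thm:threshold} treats an arbitrary Feller kernel and finds the threshold amount of noise that makes it representable.

\noindent\textbf{(3) Obstructions.}
Propositions~\ref{prop:map} and~\ref{prop:obstructions} show that the hypotheses on the dimension and on the noise cannot be dropped, and that diffeomorphisms cannot replace homeomorphisms.

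\paragraph{Related work and comparison.}
\citet{kifer} represents every Markov chain on a Borel subset of a Polish space by measurable maps. \citet{bc} obtain continuous maps for Feller kernels of full support on connected, locally connected compact metric spaces. \citet{quas} obtains smooth maps for smooth positive densities, and \citet{jmpr} obtain $C^k$ maps for densities that may decay at a boundary. None of these constructions guarantees invertibility. The closest work is that of \citet{jkr}, who extend a construction of \citet{bv} using optimal transport. Under regularity and convexity assumptions on densities localized near a diffeomorphism, their random maps are $C^1$-close to it and hence invertible. \citet[Appendix~A]{zh} give a criterion for a class of chains with densities on the circle. To our knowledge, the existence of invertible representations in the generality of Blumenthal and Corson has remained open, and the joint prescription of the two laws has not been treated in dimension greater than one. Table~\ref{tab:lit} gives a summary.

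The geometric idea comes from the approximation theory of neural ODEs. \citet[Theorem~2.3]{source}, extending \citet{bg}, prove that in dimension at least two every measurable self-map of a compact connected manifold is an $L^2$ limit of endpoint maps of flows. They partition the manifold into cells, contract each cell almost to a point, and steer the points to their targets. Proposition~\ref{prop:steer} is their construction with a bound on the displacement added; bounds of this kind for finitely many points go back to \citet{ns}. It allows us to solve a purely measurable problem first and restore the topology afterwards.

We borrow three further devices. Rounding a fractional matching along alternating paths is standard in combinatorial optimization \citep{gkps}, and a local, digit-by-digit form is used by \citet{fischer}. Local algorithms were transferred to Borel graphs by \citet{el}. Obtaining a homeomorphism from relations that are made thin in each variable in turn is familiar from decomposition theory \citep{ancel}.

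\paragraph{Notation.}
Throughout, $M$ is a closed connected smooth Riemannian manifold of dimension $d$, with distance $d_M$, open balls $B(x,r)$ and normalized volume $\vol$. A \emph{Feller kernel} is a weakly continuous family $(P_x)_{x\in M}$ of finite nonnegative Borel measures on $M$. It is \emph{Markov}, \emph{non-atomic} or of \emph{full support} if every $P_x$ is, respectively, a probability measure, non-atomic or of full support. Starred kernels are indexed by $y$ and integrate over $x$. For a function $q$ on $M\times M$ we write
\[
P_x(q)=\int q(x,y)\,P_x(dy),\qquad P^*_y(q)=\int q(x,y)\,P^*_y(dx),
\]
and $qP$, $qP^*$ denote the kernels $q(x,y)P_x(dy)$, $q(x,y)P^*_y(dx)$. They are Feller if $q\ge0$ is continuous. For $U\subset M\times M$ we set $U_x=\{y:(x,y)\in U\}$ and $U^{\top}=\{(y,x):(x,y)\in U\}$.

\begin{table}[t]
\centering
\small
\caption{Representation results for Markov kernels on a closed connected manifold.}
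\label{tab:lit}
\begin{tabularx}{\textwidth}{YYY}
\toprule
\textbf{Kernel} & \textbf{Known representation} & \textbf{This paper ($d\ge2$)}\\
\midrule
Feller, non-atomic, full support & Continuous maps \citep{bc} & Homeomorphisms (Cor.~\ref{cor:nonatomic})\\[2pt]
Noise in balls around an invertible map & Diffeomorphisms, for sufficiently regular densities \citep{jkr} & Homeomorphisms, with no density required (Cor.~\ref{cor:nonatomic})\\[2pt]
Feller with atoms, plus noise of full support & Continuous maps \citep{bc} & Threshold for homeomorphisms (Thm.~\ref{thm:threshold})\\[2pt]
Noisy forward and backward laws, both prescribed & -- & Necessary and sufficient condition (Thm.~\ref{thm:main})\\
\bottomrule
\end{tabularx}
\end{table}

\section{Forward and Backward Laws}
\label{sec:pairs}

To treat global and localized noise together, we allow the transitions to be confined to a neighborhood of the graph of a homeomorphism. A \emph{tube} is a set
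\[
U=\{(x,y)\in M\times M:\ d_M(g(x),h(y))<r\},\qquad g,h\in\operatorname{Homeo}(M),\quad r>0.
\]
If $r>\operatorname{diam}M$, then $U=M\times M$. If $g=T$ and $h=\operatorname{id}$, then $U_x=B(T(x),r)$, which is the usual setting for random perturbations of $T$. The transpose of a tube is a tube.

\begin{definition}
\label{def:noisy}
A Feller Markov kernel $P$ is \emph{noisy on} a tube $U$ if $P_x(U_x)=1$ for all $x$, and there is a non-atomic Feller kernel $D\le P$ such that $D_x(O)>0$ for every $x$ and every nonempty open set $O\subset U_x$.
\end{definition}

For example, $(1-\varepsilon)A+\varepsilon\vol$ is noisy on $M\times M$ for every Feller Markov kernel $A$ and every $\varepsilon\in(0,1]$. In general, the measures $D_x$ may be singular with respect to the volume and to each other.

\begin{theorem}
\label{thm:main}
Let $d\ge2$ and let $U$ be a tube. Suppose that $P$ is noisy on $U$ and $P^*$ is noisy on $U^\top$. Then there is a random homeomorphism $f$ with forward law $P$ and backward law $P^*$ if and only if
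\[
P_x(\{y\})=P^*_y(\{x\})\qquad\text{for all }x,y\in M.
\]
In that case $f$ can be chosen with its graph contained in $U$.
\end{theorem}

Thus the non-atomic parts of the two laws need not be related. In particular, $P^*$ need not be a time reversal of $P$. We call a pair $(P,P^*)$ that satisfies the hypotheses of the theorem and \eqref{eq:atoms} \emph{admissible on $U$}.

\paragraph{Proof sketch.}
We show that every admissible pair is a countable convex combination of admissible pairs on much thinner tubes. Choosing one term at random and repeating gives nested tubes that shrink to the graph of the required homeomorphism.

The decomposition is built as follows. By the Hahn--Banach theorem, it is enough to find one thin pair whose density relative to $(P,P^*)$ has bounded integral against a given test measure. This permits errors on sets of small measure. We then solve a measurable version of the problem. By \eqref{eq:atoms}, the atoms form a fractional matching, which we round to a random matching. A matched point $y$ is assigned a location $\Psi(y)$ near its partner, and an unmatched point is assigned a random location. The map $\Psi$ is only measurable and is far from injective, but contracting and steering turns it into a diffeomorphism outside a set of small measure. The thin tube is taken around this diffeomorphism, and the noise supplies the small amount of mass that has been lost. The details are in Appendix~\ref{app:main}.

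\medskip
A random homeomorphism is \emph{symmetric} if $f$ and $f^{-1}$ have the same distribution. Taking $P^*=P$ in Theorem~\ref{thm:main}, and then replacing $f$ by $f^{-1}$ with probability $1/2$, gives the following criterion. Its necessity is \eqref{eq:atoms}.

\begin{corollary}
\label{cor:symmetric}
Let $d\ge2$ and let $P$ be noisy on $M\times M$. Then $P$ is the forward law of a symmetric random homeomorphism if and only if $P_x(\{y\})=P_y(\{x\})$ for all $x,y$.
\end{corollary}

\section{Representation of a Single Chain}
\label{sec:single}

We now prescribe only the forward law. If it has no atoms, any non-atomic noisy backward law is compatible with it.

\begin{corollary}
\label{cor:nonatomic}
Let $d\ge2$ and let $P$ be a non-atomic Feller Markov kernel.
\begin{enumerate}
\item[(i)] If $P$ has full support, then it is representable.
\item[(ii)] Let $T\in\operatorname{Homeo}(M)$ and $r>0$. Suppose each $P_x$ is concentrated on $B(T(x),r)$ and gives positive mass to every nonempty open subset of this ball. Then $P$ is the forward law of a random homeomorphism $f$ with $\max_x d_M(f(x),T(x))<r$.
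\end{enumerate}
\end{corollary}

For (ii), apply Theorem~\ref{thm:main} with $P^*_y(dx)$ proportional to $(r-d_M(T(x),y))_+\vol(dx)$. Part (i) is the case $r>\operatorname{diam}M$.

\textbf{Kernels with atoms.} For a Feller Markov kernel $A$, define
\[
\tau(A)=\inf\Big\{\max_{y}A^*_y(M):\ A^*\text{ is a Feller kernel and }A^*_y(\{x\})=A_x(\{y\})\text{ for all }x,y\Big\},
\]
with $\inf\emptyset=\infty$. This number depends only on the atoms of $A$. It measures the mass needed to extend their transpose to a weakly continuous family.

\begin{theorem}
\label{thm:threshold}
Let $d\ge2$, let $A$ be any Feller Markov kernel, and let $D$ be a non-atomic Feller Markov kernel of full support. For $0<t<1$, the kernel $tA+(1-t)D$ is representable if $t\,\tau(A)<1$, and is not representable if $t\,\tau(A)>1$.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. When $A$ is deterministic, we can compute the threshold and decide the critical case.

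\begin{proposition}
\label{prop:map}
Let $d$, $D$ and $t$ be as in Theorem~\ref{thm:threshold}, and let $T:M\to M$ be continuous. The kernel $P_x=t\delta_{T(x)}+(1-t)D_x$ is representable if and only if $T$ is a covering map with fewer than $1/t$ sheets.
\end{proposition}

The proof is in Appendix~\ref{app:map}. If $T$ has $\ell\ge2$ sheets and $t=1/\ell$, then $P$ is noisy, and the Feller Markov kernel $P^*_y=\ell^{-1}\sum_{T(x)=y}\delta_x$ satisfies \eqref{eq:atoms}. Yet $P$ is not representable. So in Theorem~\ref{thm:main} it is not enough that one of the two kernels is noisy.

\textbf{Further obstructions.} The next proposition records three elementary limits to Corollary~\ref{cor:nonatomic}. The first is an order obstruction of a familiar kind; compare \citet{zh}. The second uses the homotopy argument that \citet{source} apply to uniform approximation.

\begin{proposition}
\label{prop:obstructions}
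\leavevmode
\begin{enumerate}
\item[(i)] On the circle there is a Markov kernel with a smooth positive density that is not representable.
\item[(ii)] Let $T:M\to M$ be continuous and not homotopic to a homeomorphism, and let $r$ be less than the injectivity radius of $M$. No Markov kernel with $P_x(B(T(x),r))=1$ for all $x$ is representable.
\item[(iii)] Let $\nu$ be a non-atomic probability measure of full support that is singular with respect to $\vol$. The kernel $P_x=\nu$ is not the forward law of a random $C^1$ diffeomorphism.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:obstructions}.

\section{Conclusion}

On a closed manifold of dimension at least two, noisy forward and backward laws of a random homeomorphism are linked only through their atoms. This settles the representation problem by homeomorphisms for non-atomic Feller chains of full support. For any Feller chain mixed with such noise, it settles the problem for all but at most one value of the mixing weight. We have not treated that critical value in general, nor purely atomic kernels, nor manifolds that are noncompact or have boundary.

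\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We assume $d\ge2$ throughout this subsection. We first prove the geometric ingredient, then the measurable one, and then combine them. A \emph{cell} is an open subset of $M$ diffeomorphic to $\mathbb R^d$.

\begin{lemma}
\label{lem:cells}
For every finite Borel measure $\nu$ on $M$ and every $\delta>0$, there are finitely many disjoint cells of diameter less than $\delta$ whose union has full $\nu$-measure.
\end{lemma}

\begin{proof}
Take a smooth triangulation of mesh less than $\delta/2$ \citep{whitehead}. Its $(d-1)$-skeleton $Z$ is closed and has zero volume. Choose vector fields $X_1,\dots,X_n$ that span every tangent space, and set $\sigma_s=e^{s_1X_1}\circ\dots\circ e^{s_nX_n}$. On a small ball around $0\in\mathbb R^n$, the map $s\mapsto\sigma_s(x)$ is a submersion for every $x$. Hence the set of $s$ in this ball with $\sigma_s(x)\in Z$ is Lebesgue null. By Fubini's theorem, $\nu(\sigma_s^{-1}(Z))=0$ for almost every such $s$. Take one that is small enough, and use the preimages under $\sigma_s$ of the open $d$-simplices.
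\end{proof}

The next result is the construction of \citet{source} in the form that we need.

\begin{proposition}
\label{prop:steer}
Let $\nu$ be a finite Borel measure on $M$ and let $\rho,\delta>0$. Let $\Psi:M\to M$ be a Borel map with finitely many values such that $d_M(y,\Psi(y))<\rho$ for all $y$. Let $K$ be a finite union of disjoint closed balls, with radii less than $\delta/2$ and less than the injectivity radius, on each of which $\Psi$ is constant. Then there are diffeomorphisms $G_n$ with $\max_y d_M(y,G_n(y))<\rho+\delta$ that converge to $\Psi$ both $\nu$-almost everywhere and uniformly on $K$.
\end{proposition}

\begin{proof}
Fix $\eta>0$. Enlarge the balls of $K$ slightly to disjoint open balls, with the same bounds on the radii, whose union $K^+$ satisfies $\nu(K^+\setminus K)<\eta$. By Lusin's theorem there is a compact set $F\subset M\setminus K^+$ on which $\Psi$ is continuous, with $\nu(M\setminus(F\cup K))<2\eta$. The level sets of $\Psi|_F$ are at positive distance from each other.

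Around each ball of $K$ take a concentric open ball that contains it and has closure in $K^+$. Add to these the cells from Lemma~\ref{lem:cells} that meet $F$, for a sufficiently fine mesh. We obtain disjoint cells $Q_1,\dots,Q_p$ of diameter less than $\delta$ that cover $K$ and $\nu$-almost all of $F$, such that $\Psi$ is constant on each $Q_i\cap(F\cup K)$. Pick $z_i\in Q_i\cap(F\cup K)$. Pick compact sets $L_i\subset Q_i\cap(F\cup K)$ whose union $L$ contains $K$ and satisfies $\nu(M\setminus L)<3\eta$.

\emph{Steering.} Choose distinct points $z_i'\in B(\Psi(z_i),\eta)$ with $d_M(z_i,z_i')<\rho$, and smooth paths $\gamma_i:[0,1]\to M$ from $z_i$ to $z'_i$ of speed less than $\rho$. The pairwise diagonals of $M^p$ have codimension $d\ge2$. After a $C^1$-small perturbation with fixed endpoints, we therefore have $\gamma_i(t)\ne\gamma_j(t)$ for all $t$ and $i\ne j$. The graphs of the paths in $[0,1]\times M$ are then disjoint. Extending their velocities and cutting off gives a smooth time-dependent vector field of norm less than $\rho$ that has every $\gamma_i$ as a trajectory. Its endpoint map $\Phi$ moves each point by less than $\rho$, and $\Phi(z_i)=z_i'$.

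\emph{Contraction.} Identify $Q_i$ with $\mathbb R^d$ so that $z_i=0$, and take a compactly supported vector field equal to $-z$ on a ball around $0$ containing $L_i$. Flowing along the sum of these fields for a long time gives a diffeomorphism $H$ that preserves each $Q_i$, is the identity elsewhere, and satisfies $H(L_i)\subset\Phi^{-1}(B(\Psi(z_i),\eta))$.

The map $G=\Phi\circ H$ moves each point by less than $\rho+\delta$ and is within $\eta$ of $\Psi$ on $L$. Take $\eta=2^{-n}$ and apply the Borel--Cantelli lemma.
\end{proof}

To handle atoms, we round a fractional matching by a rule that uses only nearby random choices.

\begin{lemma}
\label{lem:round}
Let $k\ge1$. Consider a locally finite simple bipartite graph with linearly ordered edges, and with edge weights $v(e)\in2^{-k}\mathbb Z_{\ge0}$ whose sum at each vertex is at most $1$. There are a finite probability space $\Lambda$, an integer $\ell$, and a rule, all depending only on $k$, that produce a matching $\mathfrak m$ from any labeling of the edges by $\Lambda$, such that:
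\begin{enumerate}
\item[(a)] whether $e\in\mathfrak m$ depends only on the ordered, weighted, labeled graph within distance $\ell$ of $e$;
\item[(b)] for independent labels, $v(e)-4^{-k}\le\Prob(e\in\mathfrak m)\le v(e)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ and an even integer $L$ with $\varepsilon+2(1-\varepsilon)^{L/2}\le4^{-k}$. A label consists, for each $i=1,\dots,k$, of a fair sign and a mark that reads ``cut'' with probability $\varepsilon$, all independent. Start from $v_k=v$. For $i=k,\dots,1$ we pass from weights $v_i\in2^{-i}\mathbb Z_{\ge0}$ with vertex sums at most $1$ to weights $v_{i-1}$ as follows.

Call $e$ \emph{odd} if $2^iv_i(e)$ is odd. At each vertex, pair off the odd edges in order, leaving at most one unpaired. Each odd edge has at most one partner at each end, so the partner relation arranges the odd edges into paths, possibly infinite, and cycles. The cycles have even length because the graph is bipartite. Remove the edges whose $i$th mark is ``cut'', and call a remaining component \emph{short} if it has at most $L$ edges. Along each short component add $\pm2^{-i}$ alternately, the sign at its least edge being the $i$th sign of that edge. Subtract $2^{-i}$ from all other odd edges, including the cut ones.

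The new weights lie in $2^{-(i-1)}\mathbb Z_{\ge0}$. Two partners never both increase. A vertex with an unpaired odd edge had sum at most $1-2^{-i}$. Hence all vertex sums remain at most $1$. At the end, $v_0$ is the indicator of a matching, and (a) holds by induction over the $k$ stages.

Condition on the labels used at earlier stages. A given odd edge fails to lie in a short component only if it is cut, or if $L/2$ consecutive edges on one side of it are uncut. This has probability at most $4^{-k}$. Otherwise its change has conditional mean zero. Thus $0\le\E v_i(e)-\E v_{i-1}(e)\le2^{-i}4^{-k}$, and summing over $i$ gives (b).
\end{proof}

Given a pair of kernels $(P,P^*)$ and a bounded Borel function $\alpha\ge0$ on $M\times M$, put
\[
(\mathcal N\alpha)(x,y)=\frac{\alpha(x,y)}{\max\{1,P_x(\alpha)\}\,\max\{1,P^*_y(\alpha)\}}.
\]
Then $P_x(\mathcal N\alpha)\le1$ and $P^*_y(\mathcal N\alpha)\le1$ everywhere, and
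\begin{equation}
\label{eq:normalize}
0\le(\alpha-\mathcal N\alpha)(x,y)\le\|\alpha\|_\infty\big[(P_x(\alpha)-1)_++(P^*_y(\alpha)-1)_+\big].
\end{equation}
If $\alpha$ is continuous and the kernels are Feller, then $\mathcal N\alpha$ is continuous. The following lemma solves the measurable version of our problem.

\begin{lemma}
\label{lem:measurable}
Let $P,P^*$ be Feller Markov kernels satisfying \eqref{eq:atoms}, with $P_x(B(x,\rho))=P^*_y(B(y,\rho))=1$ for all $x,y$. Suppose that the masses of their non-atomic parts are bounded below by a positive constant. Let the balls $B(a_1,\delta),\dots,B(a_N,\delta)$ cover $M$, let $\pi$ be a nonzero finite Borel measure on $M\times M$, and let $\eta>0$. Then there are a Borel map $\Psi:M\to\{a_1,\dots,a_N\}$ and a bounded Borel function $\alpha\ge0$ such that:
\begin{enumerate}
\item[(a)] $d_M(y,\Psi(y))<\rho+\delta$ for all $y$, and $\alpha(x,y)=0$ unless $d_M(x,\Psi(y))<\delta$;
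\item[(b)] $P_x(\alpha)\le1$ and $P^*_y(\alpha)\le1$ for all $x,y$;
\item[(c)] $\int\alpha\,d\pi\le2\pi(M\times M)$ and $\int\big(2-P_x(\alpha)-P^*_y(\alpha)\big)\,d\pi<\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w(x,y)=P_x(\{y\})=P_y^*(\{x\})$. This function is upper semicontinuous, being the infimum over $n$ of the continuous functions $\int(1-n\,d_M(y,z))_+P_x(dz)$. The non-atomic parts of the kernels are $C=\one_{\{w=0\}}P$ and $C^*=\one_{\{w=0\}}P^*$. Write $m(x)=C_x(M)$ and $m^*(y)=C^*_y(M)$. We fix $k\ge1$ and $\kappa\in(0,1)$, to be chosen at the end.

\emph{Step 1: matching the atoms.}
Regard the compact set $E=\{w\ge2^{-k}\}$ as the edge set of a bipartite graph between two copies of $M$. Because both kernels are Markov, the weights $v=2^{-k}\lfloor2^kw\rfloor$ have vertex sums at most $1$ on both sides, and all degrees are at most $2^k$. Fix a Borel linear order on $M\times M$ and apply Lemma~\ref{lem:round}. By the Lusin--Novikov theorem \citep[Theorem~18.10]{kechris}, a Borel set with countable sections is a countable union of graphs of Borel partial maps. The edges at a vertex can therefore be listed in order by Borel functions. Since the rule is local, a Borel labeling gives a Borel matching $\mathfrak m$.

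Let $u(x)$ and $u^*(y)$ be the probabilities that the left vertex $x$ and the right vertex $y$ are unmatched under independent labels. Each involves boundedly many labels and is a Borel function of the vertex. By Lemma~\ref{lem:round}(b),
\begin{equation}
\label{eq:u}
m(x)\le u(x)\le1-\sum_yv(x,y)+2^{-k}.
\end{equation}
Hence $u\to m$ pointwise as $k\to\infty$. Likewise $u^*\ge m^*$ and $u^*\to m^*$.

Independent labels on uncountably many edges need not form a Borel labeling, so we approximate them. Take finite Borel partitions $\mathcal P_n$ of $M$ with mesh tending to $0$. At level $n$, draw one label for each product of two members of $\mathcal P_n$ and give it to all edges in that product. Also draw one uniform variable in $[0,1]$ for each member of $\mathcal P_n$ and give it to all right vertices in that member. All draws are independent. Any fixed finite set of edges and right vertices receives independent variables once $n$ is large. We suppress $n$ in most of the notation, and set
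\[
\xi(x)=\frac{\one\{x\text{ unmatched}\}}{u(x)},\qquad \xi^*(y)=\frac{\one\{y\text{ unmatched}\}}{u^*(y)}.
\]

\emph{Step 2: assigning locations.}
Choose a Borel partition $M=\Omega_1\cup\dots\cup\Omega_N$ with $\Omega_j\subset B(a_j,\delta)$, and define $j(x)$ by $x\in\Omega_{j(x)}$. Let $J(y)=\{j:\Omega_j\cap B(y,\rho)\ne\emptyset\}$. The numbers
\[
p_j(y)=(1-\kappa)\frac{C^*_y(\Omega_j)}{m^*(y)}+\frac{\kappa}{|J(y)|},\qquad j\in J(y),
\]
sum to $1$ and are at least $\kappa/N$. If $y$ is matched to $x$, put $c(y)=j(x)$. If $y$ is unmatched, use its uniform variable to select $c(y)\in J(y)$ with probabilities $p_j(y)$. Set $\Psi(y)=a_{c(y)}$.

Let $\mathcal R$ be the set of pairs $(x,y)$ that satisfy $w(x,y)>0$ or are joined by a path in $E$. It is $\sigma$-compact and has countable sections in both variables, so these sections are null for $C_x$ and $C^*_y$. Define
\[
\alpha_n(x,y)=
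\begin{cases}
1/w(x,y),&(x,y)\in\mathfrak m,\\[2pt]
(1-\kappa)\,\xi(x)\,\xi^*(y)\,\dfrac{\one\{c(y)=j(x)\}}{p_{j(x)}(y)},&(x,y)\notin\mathcal R,\ d_M(x,y)<\rho,\\[6pt]
0,&\text{otherwise.}
\end{cases}
\]
These functions are bounded uniformly in $n$ and in the random draws. Property (a) holds for $\Psi$ and $\alpha_n$ in every outcome.

For fixed $(x,y)$ and large $n$ we have $\E\alpha_n(x,y)\le1$. On $E$ this follows from Lemma~\ref{lem:round}(b). Off $\mathcal R$ it holds because $x$ and $y$ lie in different components of the graph, so that $\xi(x)$ is eventually independent of $(\xi^*(y),c(y))$. By the reverse Fatou lemma,
\begin{equation}
\label{eq:mean}
\limsup_{n\to\infty}\E\int\alpha_n\,d\pi\le\pi(M\times M).
\end{equation}

\emph{Step 3: the total masses.}
Fix $x$, and for $y\in B(x,\rho)$ put $Y_y=\xi^*(y)\one\{c(y)=j(x)\}/p_{j(x)}(y)$. These variables are uniformly bounded, and each has mean $1$ for large $n$. If $y$ and $y'$ lie in different components, then $Y_y$ and $Y_{y'}$ are independent for large $n$. Components are countable, so this applies to $C_x\otimes C_x$-almost every $(y,y')$. Dominated convergence gives
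\[
\E\Big(\int Y_y\,C_x(dy)-m(x)\Big)^2=\iint\E\big[(Y_y-1)(Y_{y'}-1)\big]\,C_x(dy)\,C_x(dy')\longrightarrow0.
\]
The same argument shows that $\int_{\Omega_j}\xi\,dC^*_y\to C^*_y(\Omega_j)$ in mean square, for each $y$ and $j$. Consequently, for every $x$ and $y$,
\begin{align*}
P_x(\alpha_n)&=\one\{x\text{ matched}\}+(1-\kappa)\,\xi(x)\,m(x)+o(1),\\
P^*_y(\alpha_n)&=\one\{y\text{ matched}\}+(1-\kappa)\,\xi^*(y)\,\frac{C^*_y(\Omega_{c(y)})}{p_{c(y)}(y)}+o(1),
\end{align*}
where the errors are uniformly bounded and tend to $0$ in mean square.

In each line, the sum of the first two terms is at most $1$. This follows from $m\le u$ and from $(1-\kappa)C^*_y(\Omega_j)/p_j(y)\le m^*(y)\le u^*(y)$. For large $n$, the expectations of these sums are $1-u(x)+(1-\kappa)m(x)$ and $1-u^*(y)+(1-\kappa)m^*(y)$. By \eqref{eq:normalize}, $\E(\alpha_n-\mathcal N\alpha_n)\to0$ pointwise and boundedly. It follows that
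\[
\limsup_{n\to\infty}\E\int\big(2-P_x(\mathcal N\alpha_n)-P^*_y(\mathcal N\alpha_n)\big)\,d\pi
\le\int\big(u(x)-m(x)+u^*(y)-m^*(y)+2\kappa\big)\,d\pi.
\]
By \eqref{eq:u}, we can choose $k$ and $\kappa$ so that the right side is less than $\eta/3$. The function $\alpha=\mathcal N\alpha_n$ satisfies (a) and (b). By \eqref{eq:mean} and Markov's inequality, the two inequalities in (c) fail with probabilities at most $1/2+o(1)$ and $1/3$ for large $n$. Some outcome therefore satisfies both.
\end{proof}

We next use Proposition~\ref{prop:steer} to turn the measurable solution into an admissible pair. Call a tube $V$ \emph{$\varepsilon$-thin in $x$} if $\{x:(x,y)\in V\}$ has diameter at most $\varepsilon$ for every $y$, and \emph{$\varepsilon$-thin in $y$} if $V^\top$ has this property.

\begin{proposition}
\label{prop:piece}
Let $(P,P^*)$ be admissible on $U=\{d_M(x,y)<r\}$, let $\varepsilon>0$, and let $\pi$ be a Borel probability measure on $M\times M$. There are a tube $V$ with $\overline V\subset U$ that is $\varepsilon$-thin in $x$, an admissible pair $(S,S^*)$ on $V$, and a continuous function $q\ge0$ on $M\times M$, such that
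\[
S\le qP,\qquad S^*\le qP^*,\qquad\int q\,d\pi<7.
\]
\end{proposition}

\begin{proof}
Let $D\le P$ and $D^*\le P^*$ be as in Definition~\ref{def:noisy}. Let $\lambda$ and $\lambda^*$ be the first and second marginals of $\pi$.

\emph{Step 1: trimming the pair.}
Take continuous functions with values in $[0,1]$ and compact support in $U$ that increase to $\one_U$. The masses $D_x(M)$ and $D^*_y(M)$ are continuous and positive. By Dini's theorem, one of these functions, $\chi$, satisfies
\begin{equation}
\label{eq:chi}
1-P_x(\chi)<D_x(\chi),\qquad 1-P^*_y(\chi)<D^*_y(\chi)\qquad\text{for all }x,y.
\end{equation}
Choose $\rho<r$ with $\operatorname{supp}\chi\subset\{d_M<\rho\}$, and $\delta>0$ with $\rho+5\delta<r$ and $6\delta\le\varepsilon$. By lower semicontinuity and compactness,
\[
b^*=\min\{D^*_y(B(z,\delta)):\ d_M(y,z)\le\rho+2\delta\}>0.
\]

Choose distinct points $a_1,\dots,a_N$ whose $\delta$-balls cover $M$ and which are not atoms of $\lambda^*+\int P_x\,\lambda(dx)$. We reserve a small ball around each of them. For small $s>0$, let $K_j$ be the closed ball of radius $s$ around $a_j$, let $K=\bigcup_jK_j$, and put
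\[
\theta(y)=\min\Big\{1,\big(s^{-1}\min_jd_M(y,a_j)-1\big)_+\Big\},\quad
\gamma(x)=\frac{1-P_x(\theta\chi)}{D_x(\theta\chi)},\quad
\gamma^*(y)=\frac{1-\theta(y)P^*_y(\chi)}{D^*_y(\chi)}.
\]
The function $\theta$ vanishes on $K$, and increases to $1$ off $\{a_1,\dots,a_N\}$ as $s\downarrow0$. Since $D$ is non-atomic, Dini's theorem gives $D_x(\theta\chi)\to D_x(\chi)$ uniformly. Thus $\gamma$ and $\gamma^*$ are continuous, nonnegative and uniformly bounded for small $s$. By \eqref{eq:chi} and the choice of the $a_j$, their limits are less than $1$ almost everywhere for $\lambda$ and $\lambda^*$, respectively. Fix $s$ so small that the balls $K_j$ are disjoint, $s$ is less than $\delta/2$ and the injectivity radius, and
\[
\int\gamma\,d\lambda\le1,\qquad\int\gamma^*\,d\lambda^*\le1,\qquad\lambda^*(K)<b^*/2.
\]
Again by lower semicontinuity, $b=\min_j\min\{D_x(B(a_j,s)):d_M(x,a_j)\le\delta\}$ is positive. Define
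\[
\bar P=\theta\chi\,(P+\gamma D),\qquad\bar P^*=\chi\,(\theta P^*+\gamma^*D^*).
\]
These are Feller Markov kernels concentrated on $\{d_M<\rho\}$, and both have atoms $\theta(y)\chi(x,y)P_x(\{y\})$. Their non-atomic parts have masses at least $D_x(\theta\chi)$ and $(\theta(y)+\gamma^*(y))D^*_y(\chi)$, which are continuous and positive. Also $\bar P_x(K)=0$ for all $x$.

\emph{Step 2: the measurable solution.}
Choose $\eta>0$ with $\eta/b+\eta/b^*<1/2$. Apply Lemma~\ref{lem:measurable} to $(\bar P,\bar P^*)$ and the measure $(1+\gamma(x)+\gamma^*(y))\pi$, which dominates $\pi$ and has mass at most $3$. Then redefine $\Psi=a_j$ on $K_j$, and $\alpha(x,y)=0$ for $y\in K$. Properties (a) and (b) persist, and $\bar P_x(\alpha)$ is unchanged. We obtain
\begin{equation}
\label{eq:three}
\int(1+\gamma+\gamma^*)\alpha\,d\pi\le6,\quad
\int(1-\bar P_x(\alpha))\,d\lambda<\eta,\quad
\int(1-\bar P^*_y(\alpha))\,d\lambda^*<\eta+\frac{b^*}2.
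\end{equation}

\emph{Step 3: restoring continuity.}
Consider the three measures
\begin{equation}
\label{eq:measures}
\pi,\qquad\lambda(dx)\bar P_x(dy),\qquad\bar P^*_y(dx)\lambda^*(dy).
\end{equation}
Let $\lambda_1$ and $\lambda_1^*$ be the marginals of their sum, and put $\sigma=\pi+\lambda_1(dx)\bar P_x(dy)+\bar P^*_y(dx)\lambda^*_1(dy)$. Proposition~\ref{prop:steer} gives diffeomorphisms $G_n$ that move points by less than $\rho+2\delta$, and that converge to $\Psi$ uniformly on $K$ and almost everywhere for the second marginal of $\sigma$. Define
\[
V_n=\{(x,y):d_M(x,G_n(y))<3\delta\},\qquad
\varphi_n(x,y)=\min\Big\{1,\big(3-\delta^{-1}d_M(x,G_n(y))\big)_+\Big\}.
\]
Each $V_n$ is a tube that is $\varepsilon$-thin in $x$, and $\overline{V_n}\subset U$ because $\rho+5\delta<r$. The function $\varphi_n$ is positive exactly on $V_n$, and equals $1$ where $d_M(x,G_n(y))\le2\delta$.

Choose continuous functions $0\le\psi_n\le\|\alpha\|_\infty$ that converge to $\alpha$ $\sigma$-almost everywhere. By property (a), $\psi_n\varphi_n\to\alpha$ $\sigma$-almost everywhere as well. Hence $\bar P_x(\psi_n\varphi_n)\to\bar P_x(\alpha)\le1$ for $\lambda_1$-almost every $x$, and $\bar P^*_y(\psi_n\varphi_n)\to\bar P^*_y(\alpha)\le1$ for $\lambda^*_1$-almost every $y$. With $\mathcal N$ taken relative to $(\bar P,\bar P^*)$, the continuous functions
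\[
\tilde\alpha_n=(1-1/n)\,\mathcal N(\psi_n\varphi_n)
\]
therefore converge boundedly to $\alpha$, almost everywhere for each measure in \eqref{eq:measures}. So the three integrals in \eqref{eq:three}, computed for $\tilde\alpha_n$, converge to their values for $\alpha$. Moreover, $\tilde\alpha_n$ vanishes outside $V_n$, and $\bar P_x(\tilde\alpha_n)<1$ and $\bar P^*_y(\tilde\alpha_n)<1$ for \emph{all} $x,y$.

\emph{Step 4: supplying the missing mass.}
For large $n$ we have $G_n(K_j)\subset B(a_j,\delta)$ for all $j$. Then $\varphi_n=1$ on $B(a_j,\delta)\times K_j$, so $D_x(\varphi_n)\ge b$ for all $x$. Also $D^*_y(\varphi_n)\ge b^*$ for all $y$. The functions
\[
\beta_n=\frac{1-\bar P_x(\tilde\alpha_n)}{D_x(\varphi_n)}\,\varphi_n,\qquad
\beta^*_n=\frac{1-\bar P^*_y(\tilde\alpha_n)}{D^*_y(\varphi_n)}\,\varphi_n
\]
are continuous and positive exactly on $V_n$. Set
\[
S=\tilde\alpha_n\bar P+\beta_nD,\qquad S^*=\tilde\alpha_n\bar P^*+\beta^*_nD^*.
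\]
These are Feller Markov kernels. They are noisy on $V_n$ and $V_n^\top$, with noise $\beta_nD$ and $\beta_n^*D^*$. Their atoms are those of $\bar P$ and $\bar P^*$ multiplied by the same function $\tilde\alpha_n$, so \eqref{eq:atoms} holds. Thus $(S,S^*)$ is admissible on $V_n$.

Finally, $S\le q_nP$ and $S^*\le q_nP^*$ for $q_n=(1+\gamma+\gamma^*)\tilde\alpha_n+\beta_n+\beta_n^*$, and
\[
\limsup_{n\to\infty}\int q_n\,d\pi\le6+\frac\eta b+\frac{\eta+b^*/2}{b^*}<7.
\]
Any sufficiently large $n$ gives the result.
\end{proof}

The constant $7$ does not depend on the pair, which allows us to iterate and obtain an exact decomposition.

\begin{proposition}
\label{prop:decompose}
Let $(P,P^*)$ be admissible on a tube $U$, and let $\varepsilon>0$. Then
\[
(P,P^*)=\sum_{i}c_i\,(S_i,S_i^*),\qquad c_i>0,\quad\sum_ic_i=1,
\]
where the sum is countable and each $(S_i,S^*_i)$ is admissible on a tube $V_i$ that satisfies $\overline{V_i}\subset U$ and is $\varepsilon$-thin in both $x$ and $y$.
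\end{proposition}

\begin{proof}
It suffices to obtain thinness in $x$. We can then apply that statement to each transposed pair $(S_i^*,S_i)$, since a subset of a tube inherits its thinness. Admissibility is invariant under changes of variables $(x,y)\mapsto(g(x),h(y))$, and $g^{-1}$ is uniformly continuous. After decreasing $\varepsilon$, we may therefore assume that $U=\{d_M(x,y)<r\}$.

Let $\mathcal Q\subset C(M\times M)$ be the set of all $q\ge0$ such that $S\le qP$ and $S^*\le qP^*$ for some admissible pair $(S,S^*)$ on a tube $V$ that is $\varepsilon$-thin in $x$ and has $\overline V\subset U$. It is nonempty by Proposition~\ref{prop:piece}. We claim that its convex hull meets the open convex set $\mathcal O=\{q:\max q<7\}$. Otherwise, the Hahn--Banach theorem gives a nonzero signed measure $\pi$ with
\[
\sup_{q\in\mathcal O}\int q\,d\pi\le\inf_{q\in\mathcal Q}\int q\,d\pi<\infty.
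\]
Finiteness of the supremum forces $\pi\ge0$. Once $\pi$ is normalized to have mass $1$, the supremum is $7$. This contradicts Proposition~\ref{prop:piece}.

Hence some finite convex combination $(\hat S,\hat S^*)$ of pairs of the required kind satisfies $\hat S\le7P$ and $\hat S^*\le7P^*$. Write
\[
(P,P^*)=\tfrac18(\hat S,\hat S^*)+\tfrac78(R,R^*).
\]
The kernels $R$ and $R^*$ are Feller and Markov, with $\frac17P\le R\le\frac87P$ and $\frac17P^*\le R^*\le\frac87P^*$. They satisfy \eqref{eq:atoms}, which is a linear condition. So $(R,R^*)$ is again admissible on $U$, and we can repeat the argument. After $n$ repetitions the remainder has mass $(7/8)^n$ at every point. Letting $n\to\infty$ gives the decomposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity was explained in Section~\ref{sec:intro}. For sufficiency, apply Proposition~\ref{prop:decompose} to $(P,P^*)$ with $\varepsilon=1$, then to each resulting pair with $\varepsilon=1/2$, and so on. This produces a countable tree. Follow a random branch, choosing each child with its weight $c_i$. We obtain random tubes $U=U_0,U_1,U_2,\dots$ and random admissible pairs $(P^{(n)},P^{*(n)})$ on $U_n$. For $n\ge1$, the tube $U_n$ is $1/n$-thin in both variables, $\overline{U_n}\subset U_{n-1}$, and
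\begin{equation}
\label{eq:martingale}
\E P^{(n)}_x=P_x,\qquad\E P^{*(n)}_y=P^*_y\qquad\text{for all }x,y.
\end{equation}

The set $\Gamma=\bigcap_nU_n=\bigcap_n\overline{U_n}$ is compact. All sections of a tube are nonempty. By compactness and thinness, each section of $\Gamma$, in either variable, is a single point. Thus $\Gamma$ is the graph of a bijection $f$ of $M$. A bijection of a compact metric space with closed graph is a homeomorphism. Each tube in the tree contains the graph of a homeomorphism $h^{-1}\circ g$, and at depth $n$ this map is within $1/n$ of $f$. Hence $f$ is a uniform limit of countably valued random homeomorphisms, and so it is Borel measurable.

Let $\psi\in C(M)$ and $x\in M$. The measure $P_x^{(n)}$ is concentrated on $(U_n)_x$, which contains $f(x)$ and has diameter at most $1/n$. So $\int\psi\,dP^{(n)}_x\to\psi(f(x))$ boundedly. By \eqref{eq:martingale},
\[
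\E\,\psi(f(x))=\int\psi\,dP_x.
\]
The same argument in the other variable gives $\E\,\psi(f^{-1}(y))=\int\psi\,dP^*_y$ for every $y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

\begin{proof}
The kernel $P=tA+(1-t)D$ is noisy on $M\times M$. If $t\,\tau(A)<1$, choose $A^*$ as in the definition of $\tau(A)$ with $t\max_yA^*_y(M)<1$. Then
\[
P^*_y=tA^*_y+\big(1-tA^*_y(M)\big)\vol
\]
is noisy on $M\times M$ and satisfies \eqref{eq:atoms}, so Theorem~\ref{thm:main} applies. Conversely, if $P$ is representable with backward law $P^*$, then $A^*=P^*/t$ is allowed in the definition of $\tau(A)$. Hence $\tau(A)\le1/t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:map}}
\label{app:map}

\begin{proof}
Let $A_x=\delta_{T(x)}$. Suppose first that $T$ is not injective on any neighborhood of some point $x_0$. Choose $x_n\ne x_n'$, both tending to $x_0$, with $T(x_n)=T(x_n')=y_n$. Let $A^*$ be as in the definition of $\tau(A)$. For every closed ball $F$ around $x_0$ we have $A^*_{y_n}(F)\ge2$ for large $n$, and weak continuity gives $A^*_{T(x_0)}(F)\ge2$. Shrinking $F$ contradicts $A^*_{T(x_0)}(\{x_0\})=1$. Thus $\tau(A)=\infty$, and $P$ is not representable.

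If $T$ is locally injective, it is a local homeomorphism by invariance of domain. Since $M$ is compact and connected, $T$ is a covering with a finite number $\ell$ of sheets. The kernel $A^*_y=\sum_{T(x)=y}\delta_x$ is Feller and has the least possible mass, so $\tau(A)=\ell$.

By Theorem~\ref{thm:threshold}, only the case $t\ell=1$ remains, and then $\ell\ge2$. If $f$ represented $P$, we would have $\Prob(T(f^{-1}(y))=y)=\ell t=1$ for each $y$. Using a countable dense set of points $y$ and continuity, we get $T=f$ almost surely. This is impossible, because $T$ is not injective.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:obstructions}}
\label{app:obstructions}

\begin{proof}
(i) Take points $x_1,\dots,x_4$ in cyclic order, and disjoint open arcs $I_i\ni x_i$. Using a partition of unity in $x$, choose a Markov kernel with smooth positive density for which each of
\[
P_{x_1}(I_1),\qquad P_{x_2}(I_3),\qquad P_{x_3}(I_2),\qquad P_{x_4}(I_4)
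\]
exceeds $3/4$. In a representation, all four events would occur together with positive probability. The pair $\{x_1,x_3\}$ separates $x_2$ from $x_4$, but on this event its image does not separate $f(x_2)$ from $f(x_4)$. No homeomorphism behaves in this way.

(ii) If $f$ represented $P$, then almost surely $d_M(f(x),T(x))\le r$ on a countable dense set, and hence everywhere. Moving along the unique minimizing geodesics from $T(x)$ to $f(x)$ gives a homotopy from $T$ to a homeomorphism.

(iii) Let $Z$ be a Borel set with $\vol(Z)=0$ and $\nu(Z)=1$. For any representation, Fubini's theorem gives $\E\vol(f^{-1}(Z))=\int P_x(Z)\vol(dx)=1$. For a $C^1$ diffeomorphism, however, $\vol(f^{-1}(Z))=0$.
\end{proof}

\end{document}
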